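# One-dimensional phase retrieval from a single interference measurement: any gap in the support suffices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A compactly supported signal on the real line usually shares its Fourier intensity with infinitely many other signals. We prove that an arbitrarily short gap in the support removes this ambiguity for almost every signal. More precisely, a generic signal supported in a compact set $K$ is determined by its Fourier intensity and the support constraint, up to trivial ambiguities, if and only if $K$ is not an interval. This holds both in the sense of Baire category and in the sense of prevalence. The set $K$ need not be known, because every non-trivial ambiguity has a whole interval as its support. Consequently, almost every pair of an unknown signal and an unknown reference on disjoint intervals is determined by one interference measurement. We also obtain almost sure uniqueness for Gaussian signals. The results remove the separation condition from a 1983 theorem of Crimmins and Fienup.

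**Key words:** one-dimensional phase retrieval, disconnected support, unknown reference, zeros of entire functions, prevalence

**AMS Subject classifications:** 42A38, 30D15, 60G15, 94A12

## 1. Introduction

In diffraction imaging, astronomy, and the measurement of laser pulses, a detector records the modulus $|\hat f|$ of a Fourier transform and loses its phase. For a compactly supported signal $f$ of one variable, the resulting ambiguity is well understood. Up to a constant phase and a shift, all solutions arise by reflecting some zeros of the entire function $\hat f$ at the real axis [Aku56, Wal63, Hof64]. In general there are uncountably many of them.

One remedy is to let $f$ interfere with a reference $h$, which may itself be unknown [RDN13]. In continuous time, Beinert [Bei16] proved that the three intensities $|\hat f|$, $|\hat h|$, and $|\hat f+\hat h|$ determine both signals up to common trivial ambiguities if $\hat f$ and $\hat h$ have no common zeros. We ask whether the last intensity suffices when the two signals do not overlap. This amounts to asking whether a signal with disconnected support is determined by its Fourier intensity.

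The question goes back to Greenaway [Gre77] and Bates [Bat78], who claimed that the answer is usually affirmative. Indeed, the reflection of one zero fills the gap unless that zero is shared by the transforms of both parts. Crimmins and Fienup [CF81] showed by a counterexample that such arguments overlook the reflection of infinitely many zeros. They later established uniqueness, apart from exceptional cases, among signals that satisfy a separation condition [CF83]. For two intervals, this condition requires the gap to be longer than either interval, so that the cross-correlation of the parts can be read off from the data. The discrete reconstruction method in [LRJN18] needs the same separation. To our knowledge, the continuous-time problem has remained open for shorter gaps.

Generic uniqueness is known for several classes described by finitely many parameters. These include discrete signals with one known modulus in the time domain [BP18], spike trains and splines [BP17], and indicator functions of finite unions of intervals [XX26]. In the discrete argument of [BP18], each of the finitely many ways to reflect zeros excludes a null set of signals. In continuous time there are uncountably many ways, and a union of null sets gives no information.

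We settle the question for all compact supports. Theorem 5.6 states the following.

*If the support set $K$ is not an interval, then almost every and Baire-generic signals $f\in L^2(K)$ are determined by $|\hat f|$, up to trivial ambiguities, among all compactly supported signals with disconnected support.*

There is no condition on the number, the lengths, or the positions of the gaps, and the competing signals may have their gaps elsewhere. The same holds for real-valued and for positive signals. If $K$ is an interval, uniqueness fails on an open dense set.

Section 2 contains the definitions and the negative results. In section 3, we show that two solutions with a common gap agree as soon as they are close on one long frequency window, provided that most zeros are non-degenerate. In section 4, we construct a finitely supported distribution none of whose non-trivial ambiguities has a gap. Section 5 combines the two results. The idea is that a random signal resembles this distribution on some remote frequency window, and that uniqueness spreads from there to all frequencies.

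## 2. Phase retrieval under a support constraint

### 2.1. Trivial and non-trivial ambiguities

A *signal* is a compactly supported function in $L^2(\mathbb R)$, and supports are closed essential supports. We write $F,G,\Phi,\Psi$ for the transforms of compactly supported functions or distributions $f,g,\phi,\psi$, so that
$$F(z)=\hat f(z)=\int f(t)\,e^{-izt}\,dt\qquad(z=x+iy\in\mathbb C).$$
With $F^*(z):=\overline{F(\bar z)}$, the equality $|F|=|G|$ on $\mathbb R$ is equivalent to
$$FF^*=GG^*\quad\text{on }\mathbb C.\tag{2.1}$$
In this case $g$ is an *ambiguity* of $f$. It is *trivial* if $G=e^{i(\alpha-t_1z)}F$ or $G=e^{i(\alpha-t_1z)}F^*$ with real $\alpha,t_1$. By Titchmarsh's convolution theorem, (2.1) implies that the convex hulls of the two supports have the same length.

A *support set* is a non-empty compact set $K$ with $K=\operatorname{supp}1_K$. These are exactly the supports of non-zero signals. They have no isolated points.

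**Definition 2.1.** A signal $f$ is *identifiable* if every signal with disconnected support and the same Fourier intensity is a trivial ambiguity of $f$.

A subset of a separable Banach space is *residual* if it contains a dense $G_\delta$ set. It is *prevalent* if its complement lies in a Borel set $\mathcal B$ for which some random element $V$ satisfies $\mathbb P(m+V\in\mathcal B)=0$ for every $m$ in the space. This is the usual meaning of "almost every" in infinite dimensions [Chr72, HSY92]. Residual sets and prevalent sets are dense.

**Proposition 2.2.** *Let $K$ be a support set.*

*(i) If $K$ is an interval, then all signals in an open dense subset of $L^2(K)$ have a non-trivial ambiguity in $L^2(K)$.*

*(ii) If $K$ is not an interval, then the signals that are not identifiable are dense in $L^2(K)$.*

*Proof.* Suppose that $F$ has zeros $z_1\ne z_2$ with $F(\bar z_1)F(\bar z_2)\neq0$. By Hurwitz's theorem, this is an open condition. By the Paley–Wiener theorem, $G(z):=F(z)(z-\bar z_1)/(z-z_1)$ defines an ambiguity whose support has the same convex hull. It is non-trivial since $G(\bar z_1)=G(z_2)=0$.

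Given $f\in L^2(K)$, put $z_j:=T+ij$. Choose $u_T\in L^2(K)$ of minimal norm such that the transform of $f+e^{iT\cdot}u_T$ takes the values $0,0,1/T,1/T$ at $z_1,z_2,\bar z_1,\bar z_2$. This prescribes the four linearly independent functionals $\hat u_T(\pm i)$ and $\hat u_T(\pm2i)$. The prescribed values tend to zero as $T\to\infty$ by the Riemann–Lebesgue lemma. Hence $u_T\to0$, which proves (i).

For (ii), apply this perturbation separately to the parts of $f$ on the two sides of a gap. The reflection of $z_1$ then preserves the convex hull of the support of each part. ∎

### 2.2. The exceptional signals

From now on, $K$ is a support set that is not an interval. After an affine change of the time variable, its convex hull is $[-\pi,\pi]$.

We call a non-empty open interval $J\subset(-\pi,\pi)$ with rational endpoints *admissible* if each of $J$ and $-J$ is either contained in $K$ or disjoint from $K$. Since $\partial K$ is nowhere dense, every open subinterval of $(-\pi,\pi)$ contains an admissible one. Let $\mathcal B_J$ be the set of all $f\in L^2(K)$ that have a non-trivial ambiguity supported in $[-\pi,\pi]\setminus J$.

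**Lemma 2.3.** *Each $\mathcal B_J$ is a countable union of closed sets and is invariant under $f\mapsto ce^{iT\cdot}f$ for $c\ne0$ and $T\in\mathbb R$. If $f\in L^2(K)$ lies in no $\mathcal B_J$ with admissible $J$, then $f$ is identifiable.*

*Proof.* The invariance is clear. The last claim holds because every ambiguity can be shifted into $[-\pi,\pi]$.

Let $d(f,g)$ be the $L^2$-distance from $g$ to the closed set of trivial ambiguities of $f$. This is a continuous function of $(f,g)$. Let $\mathcal B_{J,k}$ be the part of $\mathcal B_J$ where the ambiguity can be chosen with $d(f,g)\ge1/k$. Suppose that $f_n\in\mathcal B_{J,k}$ converges to $f$. A subsequence of the corresponding $g_n$ converges weakly to some $g$ supported in $[-\pi,\pi]\setminus J$. Then $G_n\to G$ pointwise, so $|G|=|F|$ on $\mathbb R$. The norms therefore converge, and $g_n\to g$ strongly. Thus $\mathcal B_{J,k}$ is closed. ∎

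We fix an integer $s\ge2$ and use the norm
$$\|f\|_{-s}^2:=\int|F(\omega)|^2(1+\omega^2)^{-s}\,d\omega$$
of the Sobolev space $H^{-s}$. It depends only on the Fourier intensity. We need three standard facts. Firstly, for smooth $\mu$,
$$\|\mu f\|_{-s}\le C\|\mu\|_{C^s}\|f\|_{-s}.\tag{2.2}$$
Secondly, if $f$ is supported in $[\alpha,\beta]\subset[-\pi,\pi]$, then
$$|F(z)|+|F'(z)|+|F''(z)|\le C\|f\|_{-s}(1+|z|)^s e^{\max(\alpha y,\beta y)}.\tag{2.3}$$
To see this, test $f$ against $t^je^{-izt}$, cut off at distance $(1+|z|)^{-1}$ from $[\alpha,\beta]$. Thirdly, by dominated convergence,
$$\|e^{iT\cdot}u\|_{-s}\to0\quad(|T|\to\infty),\quad\text{uniformly for $u$ in compact subsets of }L^2.\tag{2.4}$$

## 3. Two solutions with a common gap

### 3.1. Extrapolation from a surplus of zeros

An entire function with too many zeros along an interval is exponentially small there. We need this conclusion slightly beyond the endpoints as well.

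**Lemma 3.1.** *For $0<\delta<\pi$, there is $\gamma\in(0,1)$ with the following property. Let $R>0$, and let $D$ be an entire function with*
$$\log|D(z)|\le(\pi-\delta)|y|+\gamma(R+|z|)\qquad(z\in\mathbb C).$$
*Suppose that $D$ has at least $|I|-\gamma R$ zeros in $I+i[-\gamma R,\gamma R]$ for every compact interval $I\subset[-R,R]$. Then $|D(z)|\le e^{-\gamma R}$ whenever $\operatorname{dist}(z,[-R,R])\le\gamma R$.*

*Proof.* Assume that there are counterexamples $D_k,R_k$ for $\gamma=1/k$. The subharmonic functions $u_k(z):=R_k^{-1}\log|D_k(R_kz)|$ are locally uniformly bounded above. Along a subsequence, $u_k(z_k)>-1/k$ at points $z_k\to x_0\in[-1,1]$.

By the compactness theorem for subharmonic functions [Hör90, Theorem 4.1.9], a further subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u$ with $u(z)\le(\pi-\delta)|y|$. The mean value inequality on discs around $z_k$ and upper semicontinuity give $u(x_0)\ge0$. The measures $\Delta u_k/2\pi$ count the rescaled zeros with weight $1/R_k$. Their weak limit $\Delta u/2\pi$ therefore dominates Lebesgue measure on $[-1,1]$.

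For $x\in(-1,1)$, Jensen's formula with radius $r=1-|x|$ yields
$$u(x)\le\tfrac2\pi(\pi-\delta)r-2r=-\tfrac{2\delta}\pi(1-|x|).$$
Hence $x_0=\pm1$, and by symmetry we may assume $x_0=1$.

In each half-plane, $u(z)-\pi|y|$ is subharmonic and non-positive. It is thus bounded by the Poisson integral of $-\frac{2\delta}\pi(1-|x|)_+$. For $|z-1|=r<1$, we obtain
$$u(z)\le\pi|y|-\frac{|y|}\pi\int_r^1\frac{2\delta v/\pi}{(2v)^2}\,dv=|y|\Big(\pi-\frac{\delta}{2\pi^2}\log\frac1r\Big).$$
For small $r$, the mean of $u$ over this circle is negative. This contradicts $u(1)\ge0$. ∎

### 3.2. Propagation from a frequency window

Let $J=(t_0-\delta,t_0+\delta)$ have its closure in $(-\pi,\pi)$, and put $\varepsilon:=\gamma/400$ with $\gamma$ from Lemma 3.1. If $f$ is supported in $[-\pi,\pi]\setminus J$, we split it as $f=f_-+f_+$ into the parts to the left and to the right of $J$. By (2.2), $\|f_\pm\|_{-s}\le C\|f\|_{-s}$. We write
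$$Q_R:=[-R,R]+i[-\varepsilon R,\varepsilon R].$$

**Definition 3.2.** The signal $f$ is *coprime* if $F_-$ and $F_+$ have no common zero. A zero $z\in Q_R$ of $F$ is *$R$-good* if
$$\min\{|F'(z)|,\ |F_-(z)|,\ |F(\bar z)|\}\ge e^{-60\varepsilon R}.$$
The signal $f$ is *$R$-regular* if, for every compact interval $I\subset[-R,R]$, at least $|I|-\varepsilon R$ of the $R$-good zeros have their real part in $I$.

**Proposition 3.3.** *For every $M>0$, there is $R_1$ with the following property. Let $f$ and $g$ be signals supported in $[-\pi,\pi]\setminus J$ with the same Fourier intensity and $\|f\|_{-s}\le M$. Let $N\ge R_1$ be an integer. Suppose that $f$ is coprime and $R$-regular for all integers $R\ge N$, and that*
$$|G-F|<e^{-124\varepsilon N}\quad\text{on }Q_N.$$
*Then $g$ is a trivial ambiguity of $f$.*

*Proof.* Consider the entire function
$$D:=e^{it_0z}(F_-G_+-F_+G_-)=e^{it_0z}(F_-G-FG_-).$$
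The first representation and (2.3) give
$$|D(z)|\le CM^2(1+|z|)^{2s}e^{(\pi-\delta)|y|}.$$
So $D$ satisfies the growth condition of Lemma 3.1 for all $R\ge R_1$ if $R_1$ is large.

Let $z$ be an $R$-good zero with $G(z)\ne0$. By (2.1), $G^*(z)=0$. Differentiating (2.1), we find
$$G(z)\,(G^*)'(z)=F'(z)F^*(z).$$
For large $R_1$, we have $|(G^*)'(z)|\le e^{4\varepsilon R}$ by (2.3). Since $D(z)=e^{it_0z}F_-(z)G(z)$, it follows that
$$|G(z)|\ge e^{-124\varepsilon R}\qquad\text{and}\qquad|D(z)|\ge e^{-188\varepsilon R}.\tag{3.1}$$

We claim that $G$ vanishes at all $R$-good zeros for every integer $R\ge N$. For $R=N$, this follows from the first inequality in (3.1). If the claim holds for $R$, then $D$ vanishes at all $R$-good zeros. By regularity and Lemma 3.1, and for large $R_1$,
$$|D|\le e^{-\gamma R}<e^{-188\varepsilon(R+1)}\quad\text{on }Q_{R+1}.\tag{3.2}$$
The second inequality in (3.1) now gives the claim for $R+1$.

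Letting $R\to\infty$ in (3.2), we obtain $D=0$, that is, $G/F=G_-/F_-$. Since $f$ is coprime, this quotient is entire. By (2.1), it has no zeros. Hadamard's factorization theorem and $|G|=|F|$ on $\mathbb R$ yield $G=e^{i(\alpha-t_1z)}F$ with real $\alpha,t_1$. ∎

## 4. A model signal

### 4.1. Construction of the model

The following lemma is a variant of Szegő's theorem on power series with finitely many distinct coefficients [Sze22]. We use his prediction argument; see also [BSW18].

Let $\psi$ be a distribution supported in $[-\pi,\pi]$ that vanishes on a non-empty open subinterval $I$. Let $\varphi\in C_c^\infty(I)$ have the Fourier series $\sum b_ne^{-int}$. Testing $\psi$ against $\varphi(t)e^{-ijt}$ gives
$$\sum_{n\in\mathbb Z}b_n\Psi(j+n)=0\qquad(j\in\mathbb Z).\tag{4.1}$$

**Lemma 4.1.** *Let $\psi$ be as above. Suppose that $\Psi(n)=v_n+o(1)$ as $|n|\to\infty$, where $(v_n)$ takes finitely many values. Then $(v_n)_{n\ge0}$ and $(v_{-n})_{n\ge0}$ are eventually periodic.*

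*Proof.* The sequences $(b_n)_{n\ge0}$ arising from $\varphi\in C_c^\infty(I)$ are dense in $\ell^1$. Indeed, if a bounded sequence $(\lambda_n)$ annihilates them, then the distribution $\sum_{n\ge0}\lambda_ne^{int}$ vanishes on $I$. Its convolution with any narrow bump belongs to the disc algebra and vanishes on an arc. So all $\lambda_n$ are zero.

We may assume that $|v_n|\le1$. Let distinct values differ by at least $\eta>0$. Choose $\varphi$ with $b_0=1$ and $\sum_{n>0}|b_n|<\eta/8$, and then choose $N$ with $\sum_{n<-N}|b_n|<\eta/8$.

By (4.1), $\sum_nb_nv_{j+n}\to0$ as $j\to\infty$. If $j,j'$ are large and $v_{j-n}=v_{j'-n}$ for $1\le n\le N$, we conclude that $|v_j-v_{j'}|<\eta$, and so $v_j=v_{j'}$. Some block of length $N$ occurs infinitely often, so the sequence is eventually periodic. The other direction is symmetric. ∎

**Proposition 4.2.** *Let $E\subset[-\pi,\pi]\cap\pi\mathbb Q$ be finite and non-empty. There is a distribution $\phi$ with*
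$$\Phi(z)=(z-\xi)\sin\pi z+\sum_{t\in E}p_te^{-itz},\qquad \xi\in\mathbb R,\quad p_t\ne0,$$
*that has the following properties.*

*(i) $\Phi(n)\notin\mathbb R$ for all $n\in\mathbb Z$.*

*(ii) Let $\psi$ be a distribution supported in $[-\pi,\pi]$ that vanishes on a non-empty open subinterval. If $|\Psi|=|\Phi|$ on $\mathbb R$, then $\Psi$ is a unimodular multiple of $\Phi$ or of $\Phi^*$.*

*Proof.* Fix a sum $P(z)=\sum_{t\in E}\tilde p_te^{-itz}$ with non-zero coefficients, one of which dominates the sum of the others. Then $(P(n))$ is a periodic sequence without zeros. For $\xi\in\mathbb R\setminus\mathbb Z$ and $c\in\mathbb C$, put
$$\Phi_c(z):=(z-\xi)\sin\pi z+cP(z).$$
Property (i) holds for almost every $c$. We show that (ii) holds for suitable $\xi$ and almost every small $c$.

*Step 1: the ambiguities.* The zeros of $\Phi_0$ are $\xi_k:=k$ for $k\in\mathbb Z$ and $\xi_*:=\xi$. We index them by $\Lambda:=\mathbb Z\cup\{*\}$ and surround them by disjoint closed discs of a fixed radius. Outside these discs,
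$$|\Phi_0(z)|\ge C^{-1}(1+|z|)e^{\pi|y|}.$$
By Rouché's theorem, there is $c_0=c_0(\xi)>0$ such that, for $|c|<c_0$, the function $\Phi_c$ has exactly one zero $z_k(c)$ in each disc and no other zeros. The functions $z_k$ are holomorphic, and $|z_k(c)-\xi_k|\le C/(1+|\xi_k|)$.

For $S\subset\Lambda$ and $|c|,|c'|<c_0$, define
$$\Psi_{S,c,c'}(z):=\Phi_0(z)\prod_{k\in\Lambda\setminus S}\frac{z-z_k(c)}{z-\xi_k}\prod_{k\in S}\frac{z-z_k^*(c')}{z-\xi_k}.\tag{4.2}$$
Omit for the moment the index, if any, whose disc contains $z$. The sequence $(|z-\xi_k|^{-1})_k$ is then bounded in $\ell^2$ and tends weakly to zero as $|z|\to\infty$. Hence the product of the remaining fractions in (4.2) is uniformly bounded and tends to $1$.

It follows that (4.2) is holomorphic in $(z,c,c')$. By the maximum principle, it is bounded by $C(1+|z|)e^{\pi|y|}$. Hadamard's theorem gives $\Psi_{\emptyset,c,c'}=\Phi_c$, because both functions have the same zeros and their quotient tends to $1$ outside the discs.

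Let $\psi$ be supported in $[-\pi,\pi]$ with $|\Psi|=|\Phi_c|$ on $\mathbb R$. By (2.1), $\Psi$ has exactly one zero in each disc, namely $z_k(c)$ or its conjugate, and no other zeros. Thus $\Psi=e^{i(\alpha-t_1z)}\Psi_{S,c,\bar c}$ for some $S$. The growth on the imaginary axis forces $t_1=0$. We may assume $\alpha=0$ and, after replacing $\Psi$ by $\Psi^*$ if necessary, $*\notin S$. It remains to show that $S=\emptyset$ whenever $\psi$ vanishes on a subinterval.

*Step 2: only countably many sets $S$ can occur.* Assume (i). For integers $n$ with $|n|\to\infty$, formula (4.2) gives
$$\Psi(n)=\Phi_0'(n)(n-z_n(c))(1+o(1))\qquad(n\notin S),$$
and the same with $\overline{z_n(c)}$ for $n\in S$. The case $S=\emptyset$ shows that $\Phi_0'(n)(n-z_n(c))=cP(n)+o(1)$. Since $\Phi_0'(n)$ is real,
$$\Psi(n)=\begin{cases}cP(n)+o(1),&n\notin S,\\ \overline{cP(n)}+o(1),&n\in S.\end{cases}$$
The sequence $(cP(n))$ is periodic and never real. By Lemma 4.1, the set $S\subset\mathbb Z$ is eventually periodic in both directions. Such sets form a countable family, which depends neither on $\xi$ nor on $c$.

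*Step 3: exclusion of a fixed set.* Fix a non-empty set $S\subset\mathbb Z$, an element $\ell\in S$, and an open interval $I\subset(-\pi,\pi)$ with rational endpoints. Choose $\varphi\in C_c^\infty(I)$ with $b_\ell\ne0$. The function
$$\Theta(c,c'):=\sum_nb_n\Psi_{S,c,c'}(n)$$
is holomorphic. If $\psi$ vanishes on $I$, then $\Theta(c,\bar c)=0$ by (4.1).

The derivatives $d_k:=z_k'(0)=-P(\xi_k)/\Phi_0'(\xi_k)$ are
$$d_k=-\frac{(-1)^kP(k)}{\pi(k-\xi)}\quad(k\in\mathbb Z),\qquad d_*=-\frac{P(\xi)}{\sin\pi\xi}.$$
Differentiating (4.2) at $z=n$, we obtain
$$\partial_c\partial_{c'}\Theta(0,0)=-\sum_{n\in\mathbb Z\setminus S}b_nP(n)\sum_{k\in S}\frac{\overline{d_k}}{n-k}-\sum_{n\in S}b_n\overline{P(n)}\sum_{k\in\Lambda\setminus S}\frac{d_k}{n-\xi_k}.\tag{4.3}$$
Insert $\overline{d_k}=-(-1)^k\overline{P(k)}/(\pi(k-\xi))$ and regard (4.3) as a function of $\xi$. By the Cauchy–Schwarz inequality and the rapid decay of $b_n$, the series converges locally uniformly on $\mathbb C\setminus\mathbb Z$. The term with $n=\ell$ and $k=*$ is
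$$\frac{b_\ell\,\overline{P(\ell)}\,P(\xi)}{(\ell-\xi)\sin\pi\xi},$$
which has a double pole at $\xi=\ell$. The sum of all other terms has at most a simple pole there. Hence (4.3) vanishes for at most countably many $\xi$.

Choose $\xi\in\mathbb R\setminus\mathbb Z$ such that (4.3) is non-zero for all the countably many pairs $(S,I)$ with non-empty $S$ as in Step 2. For each pair, the real-analytic function $c\mapsto\Theta(c,\bar c)$ is then not identically zero, so it vanishes only on a null set. Thus (i) and (ii) hold for almost every $c$ with $|c|<c_0$. ∎

### 4.2. Signals close to the model

Fix an admissible interval $J$. Choose a finite set $E\subset K\cap\pi\mathbb Q$ that contains $\pi$ and meets each of the intervals $\pm J$ that is contained in $K$. Let $\phi\in H^{-s}$ be the distribution from Proposition 4.2. Its support is $E\cup\{-\pi\}\subset K$.

For $f\in L^2(K)$, the words *coprime* and *$R$-regular* now refer to each of the intervals $\pm J$ that is disjoint from $K$. Both intervals lead to the same $\varepsilon$.

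**Lemma 4.3.** *For every $R_0$, there is $\rho>0$ with the following property. If $f\in L^2(K)$ is coprime, is $R$-regular for all integers $R\ge R_0$, and satisfies $\|f-\phi\|_{-s}\le\rho$, then $f\notin\mathcal B_J$.*

*Proof.* Otherwise there are such signals $f_k$ converging to $\phi$ in $H^{-s}$, with non-trivial ambiguities $g_k$ supported in $[-\pi,\pi]\setminus J$. Since $\|g_k\|_{-s}=\|f_k\|_{-s}$, a subsequence converges weakly to some $\psi$ supported in the same set. By (2.3) and Montel's theorem, $G_k\to\Psi$ locally uniformly. So $|\Psi|=|\Phi|$ on $\mathbb R$.

By Proposition 4.2, we may assume $\psi=\phi$ after rotating the $g_k$ and, if necessary, replacing $G_k$ by $G_k^*$ and $J$ by $-J$. Then $\phi$ vanishes on $J$. By the choice of $E$, the interval $J$ is not contained in $K$, so it is disjoint from $K$.

Thus $f_k$ and $g_k$ have the common gap $J$, and $G_k-F_k\to0$ locally uniformly. Proposition 3.3 with a fixed $N\ge\max(R_0,R_1)$ shows that $g_k$ is trivial for large $k$, a contradiction. ∎

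**Lemma 4.4.** *There are $R_0$ and $\rho_0>0$ such that $f\in L^2(K)$ is $R$-regular whenever $R\ge R_0$ and $\|f-\phi\|_{-s}\le\rho_0R^{-s}$.*

*Proof.* By periodicity, $\beta:=\min_n|\operatorname{Im}\Phi(n)|$ is positive. Let $\rho_0\le1$. By (2.3), the differences $F-\Phi$, $F'-\Phi'$, and $F_--\Phi_-$ are $O(\rho_0)$ on the discs $|z-n|\le1/2$ with $|n|\le R$.

If $n_0$ is large and $n_0\le|n|\le R$, then Rouché's theorem gives a zero $z=n+O(1/|n|)$ of $F$. At this zero,
$$|F'(z)|=\pi|n|+O(1),\qquad|F_-(z)|=|n|/2+O(1),$$
and
$$F^*(z)=F^*(z)-F(z)=-2i\operatorname{Im}\Phi(n)+O(1/|n|)+O(\rho_0).$$
For large $n_0$ and small $\rho_0$, all three moduli are at least $\beta$. These zeros are therefore $R$-good for large $R$. Every interval $I\subset[-R,R]$ contains the real parts of at least $|I|-2n_0-2$ of them. ∎

## 5. Ensuring uniqueness by a gap in the support

### 5.1. The zeros of Gaussian signals

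Let $a\in L^2(\mathbb R)$ be an even positive function with
$$a(\omega+\nu)\le Ca(\omega)(1+|\nu|)^s\qquad(\omega,\nu\in\mathbb R).\tag{5.1}$$
Let $X$ be a measurable, real, centred, stationary Gaussian process with
$$\mathbb E\,X(t)X(0)=\int a(\omega)^2e^{i\omega t}\,d\omega.$$
We consider the random signal
$$f=m+wX,\qquad m,w\in L^2(K),\quad\operatorname{supp}w=K,\tag{5.2}$$
where $m$ and $w$ are deterministic and may be complex-valued.

We realize $X$ as $X(t)=\int k(t-u)\,dW(u)$, where $W$ is a Brownian motion and $\hat k=\sqrt{2\pi}\,a$. Since $1/a$ grows at most polynomially, every real $q\in C_c^\infty$ can be written as $q=k*h_q$ with a real $h_q\in L^2$. The Cameron–Martin theorem states that
$$\mathbb P(f+wq\in\mathcal B)=\mathbb E\big[1_{\mathcal B}(f)\,\mathcal E(h_q)\big],\qquad\mathcal E(h):=\exp\Big(\int h\,dW-\tfrac12\|h\|_2^2\Big),\tag{5.3}$$
for all Borel sets $\mathcal B$. Moreover, $\mathbb E[\mathcal E(h)\mathcal E(h')]=e^{\langle h,h'\rangle}$, and the variables $\mathcal E(h)$ span a dense subspace of the square-integrable functions of $W$. See [Jan97] for these facts.

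In the next three lemmas, it suffices to treat one interval that is disjoint from $K$. We denote its centre by $t_0$.

**Lemma 5.1.** *Almost surely, the signal (5.2) has support $K$ and is coprime.*

*Proof.* By Fubini's theorem, almost surely $f\neq0$ almost everywhere on $\{w\ne0\}$. This proves the first claim and shows that $F_-$ is not identically zero.

Let $(q_j)$ be a uniformly dense sequence of real functions in $C_c^\infty(t_0,4)$. The transforms $\widehat{wq_j}$ have no common zero, since $w$ does not vanish to the right of $t_0$. Let $\mathcal A_j$ be the Borel set of signals for which $F_-$ is not identically zero and
$$F_-(z)=F_+(z)=0\ne\widehat{wq_j}(z)\quad\text{for some }z.$$
Along a line $\{u+\lambda wq_j:\lambda\in\mathbb R\}$, the left part is constant. Each zero of its transform accounts for at most one $\lambda$, so the line meets $\mathcal A_j$ in a countable set. Fubini's theorem gives $\mathbb P(f+\lambda wq_j\in\mathcal A_j)=0$ for some $\lambda$. By (5.3), $\mathbb P(f\in\mathcal A_j)=0$ for all $j$. ∎

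To examine the frequencies near $T$, we consider signals of the form
$$f=f_0+\tau\,a(T)^{-1}e^{-iT\cdot}wX,\qquad f_0\in L^2(K),\quad T\in\mathbb R,\quad0<\tau\le1,\tag{5.4}$$
with deterministic $f_0$. In the next two lemmas, **all constants are independent of $f_0$, $T$, and $\tau$**.

Let $V$ be a random vector in $\mathbb C^d$ whose real and imaginary parts are jointly Gaussian. We say that $V$ has *spread at least $\sigma$* if $\operatorname{Re}\sum\alpha_jV_j$ has standard deviation at least $\sigma|\alpha|$ for all $\alpha\in\mathbb C^d$. Its density is then bounded by $(2\pi\sigma^2)^{-d}$.

**Lemma 5.2.** *For $0<\eta<1$, there are $c,L>0$ such that the following holds for the signal (5.4) and all $z$ with $|x+T|\ge L$.*

*(i) $F(z)$ has spread at least $\sigma(z):=c\tau(1+|z|)^{-2s}e^{(\pi-\eta)|y|}$.*

*(ii) Each of the pairs $(F(z),F'(z))$, $(F(z),F_-(z))$, and $(F(z),F(\bar z))$ has spread at least*
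$$c\tau(1+|z|)^{-2s}e^{-4|y|}\min(1,|y|).$$

*Proof.* Let $v$ be bounded on $K$, and let $\Sigma(v)$ be the standard deviation of $\operatorname{Re}\int f(t)e^{-ixt}v(t)\,dt$. With $u:=\operatorname{Re}(e^{-i(T+x)\cdot}wv)$, we have
$$\Sigma(v)^2=\tau^2\int\frac{a(\omega)^2}{a(T)^2}|\hat u(\omega)|^2d\omega\ge c\tau^2\|e^{iT\cdot}u\|_{-s}^2,$$
because $a(\omega)/a(-T)\ge c(1+|\omega+T|)^{-s}$. Multiply $e^{iT\cdot}u$ by $\mu e^{ix\cdot}$, where $\mu\in C_c^\infty$ is real. Then (2.2) gives
$$\Sigma(v)\ge\frac{c\tau}{(1+|x|)^s\|\mu\|_{C^s}}\,\big\|w\mu v+e^{2i(T+x)\cdot}\,\overline{w\mu v}\big\|_{-s}.$$
Let $\mathcal C$ be a compact subset of $L^2\setminus\{0\}$. By (2.4), there are $c,L>0$ such that
$$\Sigma(v)\ge\frac{c\tau\kappa}{(1+|x|)^s\|\mu\|_{C^s}}\qquad\text{if }\kappa>0,\ w\mu v\in\kappa\,\mathcal C,\text{ and }|x+T|\ge L.\tag{5.5}$$

For (i), we have $v=\alpha e^{yt}$ with $|\alpha|=1$. If $y\ge0$, take $\mu=\chi e^{-yt}$, where $\chi$ is a bump supported in $(\pi-\eta,\pi+\eta)$ with $\chi(\pi)=1$. Then $w\mu v=\alpha w\chi$ ranges over a compact set that does not contain zero, and
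$$\|\mu\|_{C^s}\le C(1+y)^se^{-(\pi-\eta)y}.$$
So (5.5) proves the claim. If $y<0$, use a bump at $-\pi$.

For (ii), put
$$\theta_y(t):=\frac{\tanh(y(t-t_0))}{\tanh y},\qquad\theta_0(t):=t-t_0,\qquad\theta_\infty(t):=\operatorname{sgn}(t-t_0).$$
The map $y\mapsto w\theta_y$ is continuous from $[0,\infty]$ to $L^2$. The functions $w$ and $w\theta_y$ are linearly independent, since $\theta_y$ changes sign at $t_0$. Hence
$$\mathcal C:=\{w(A+B\theta_y):|A|^2+|B|^2=1,\ y\in[0,\infty]\}$$
is compact and does not contain zero. Let $\chi\in C_c^\infty(-4,4)$ be real and equal to $1$ on $[-\pi,\pi]$, and let $|\alpha|^2+|\beta|^2=1$.

For the first two pairs, $v=e^{yt}(\alpha-i\beta t)$ and $v=e^{yt}(\alpha+\beta1_{t<t_0})$. We take $\mu=\chi e^{-yt}$. Then $w\mu v\in\kappa\,\mathcal C$ with $\kappa\ge c$, and $\|\mu\|_{C^s}\le C(1+|y|)^se^{4|y|}$.

For the third pair, $v=\alpha e^{yt}+\beta e^{-yt}$. We take $\mu=\chi/\cosh(y(t-t_0))$, so that $\|\mu\|_{C^s}\le C(1+|y|)^s$. On $K$, we have $\mu v=A+B\theta_{|y|}$ with
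$$A=\alpha e^{yt_0}+\beta e^{-yt_0},\qquad B=(\alpha e^{yt_0}-\beta e^{-yt_0})\tanh y.$$
Here $\kappa\ge ce^{-\pi|y|}\min(1,|y|)$. In all three cases, (5.5) gives the assertion. ∎

**Lemma 5.3.** *For every $M>0$, there are $c>0$ and $R_2$ such that the signal (5.4) satisfies*
$$\mathbb P\big(\|f\|_{-s}\le M\text{ and $f$ is not $R$-regular}\big)\le e^{-cR}$$
*whenever $R\ge R_2$ and $\tau\ge R^{-4s}$.*

*Proof.* We apply Lemma 5.2 with a constant $\eta$ that is chosen below and depends only on $\varepsilon$. Throughout, $R$ is large, and deterministic bounds for $F$ refer to the event $\|f\|_{-s}\le M$. The set
$$Q:=\{z:|x|\le R+1,\ |y|\le\varepsilon R+1,\ |x+T|\ge L\}$$
has area $|Q|\le5\varepsilon R^2$.

*Step 1: counting zeros.* Let $Z$ be the mean of $\log^+(\sigma/|F|)$ over $Q$. The density bound gives $\mathbb E\max(1,\sigma(z)/|F(z)|)\le2$ for $z\in Q$. By Jensen's inequality, $\mathbb Ee^Z\le2$. Hence $Z\le\eta\varepsilon R$ outside an event of probability $2e^{-\eta\varepsilon R}$. Together with (2.3) and $\tau\ge R^{-4s}$, this yields
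$$\frac1{|Q|}\int_Q\big|\log|F|-\pi|y|\big|\le2\eta\varepsilon R+O(\log R)\le3\eta\varepsilon R.\tag{5.6}$$

Let $I\subset[-R,R]\cap Q$ be an interval of length at least $\varepsilon R/3$. Choose a smooth $\varphi:\mathbb C\to[0,1]$ supported in $I+i[-\varepsilon R,\varepsilon R]$ with
$$\int_{\mathbb R}\varphi\ge|I|-\varepsilon R/6,\qquad|\Delta\varphi|\le C_0(\varepsilon R)^{-2},$$
where $C_0\ge1$ is an absolute constant. Counting zeros with multiplicity, we get from (5.6)
$$\Big|\sum_{F(z)=0}\varphi(z)-\int_{\mathbb R}\varphi\Big|=\frac1{2\pi}\Big|\int_{\mathbb C}(\log|F|-\pi|y|)\,\Delta\varphi\Big|\le3C_0\eta R.$$
With $\eta:=\varepsilon/(18C_0)$, the rectangle over $I$ contains at least $|I|-\varepsilon R/3$ zeros. For shorter intervals this bound is trivial.

Now let $I\subset[-R,R]$ be any compact interval, and remove $(-T-L-1,-T+L+1)$ from it. At most two intervals remain. Hence at least
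$$|I|-2L-2-2\varepsilon R/3\ge|I|-\varepsilon R$$
zeros in $Q_R$ have real part in $I$ and satisfy $|x+T|\ge L+1$. It remains to show that all such zeros are $R$-good, and in particular simple, with high probability.

*Step 2: excluding degenerate zeros.* Put $\lambda:=e^{\varepsilon R}$ and $r:=\lambda^{-60}$. Let $U(z)$ be one of $F'(z)$, $F_-(z)$, $F(\bar z)$, and let
$$\Omega:=\{z\in Q:|F(z)|\le2r,\ |U(z)|\le2r\}.$$
By (2.3), the first derivatives of $F$ and $U$ are bounded by $\lambda^4$ on $Q$. If one of the zeros from Step 1 satisfies $|U|<r$, then $\Omega$ contains a disc of radius $r\lambda^{-4}$.

On $Q$, the two spreads in Lemma 5.2 are at least $\lambda^{-1}$ and $\lambda^{-5}\min(1,|y|)$. Therefore
$$\mathbb P(z\in\Omega)\le C\min\big\{\lambda^2r^2,\ \lambda^{20}r^4\min(1,|y|)^{-4}\big\}.$$
Integrating the first bound over $|y|\le\sqrt r$ and the second over the rest of $Q$, we get $\mathbb E|\Omega|\le CR^2\lambda^{20}r^{5/2}$. By Markov's inequality, the probability that $\Omega$ contains such a disc is at most
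$$CR^2\lambda^{28}r^{1/2}=CR^2e^{-2\varepsilon R}.$$
Adding the exceptional probabilities completes the proof. ∎

### 5.2. Almost sure uniqueness

Condition (5.7) below says that, along some sequence of frequencies, the singularities of $m$ and $w$ do not dominate the fluctuations of $X$.

**Theorem 5.4.** *Let $f=m+wX$ be as in (5.1) and (5.2), and suppose that*
$$\liminf_{T\to\infty}\ a(T)^{-2}\,\mathbb E\|e^{-iT\cdot}f\|_{-s}^2<\infty.\tag{5.7}$$
*Then, almost surely, $f$ has support $K$ and lies in none of the sets $\mathcal B_J$. In particular, $f$ is almost surely identifiable.*

*Proof.* By Lemmas 2.3 and 5.1, it suffices to prove $\mathbb P(f\in\mathcal B_J)=0$ for a fixed admissible $J$. Let $\phi$ be the model from section 4.2.

The distribution $\phi$ lies in the $H^{-s}$-closure of $\{wp:p\in C_c^\infty\}$. Indeed, a function in $H^s\subset C^1$ that annihilates this space vanishes on $K$. Since $K$ has no isolated points, its derivative vanishes on $K$ as well, so it annihilates $\phi$.

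Fix a small $\tau>0$, and choose $p\in C_c^\infty$ with $\|wp-\phi\|_{-s}\le\tau$. Let $T\to\infty$ along a sequence on which the expression in (5.7) is bounded. Define the real function
$$q_T:=\tau^{-1}a(T)\,(e^{iT\cdot}p+e^{-iT\cdot}\bar p)$$
and the signal
$$f_T:=\frac{\tau e^{-iT\cdot}}{a(T)}(f+wq_T)=wp+e^{-2iT\cdot}w\bar p+\frac{\tau e^{-iT\cdot}}{a(T)}f.$$
This signal has the form (5.4). It is almost surely coprime by Lemma 5.1.

By (2.4) and (5.7), we have $\mathbb E\|f_T-\phi\|_{-s}^2\le C\tau^2$ for large $T$, with $C$ independent of $\tau$. Hence
$$\|f_T-\phi\|_{-s}\le\sqrt\tau$$
with probability at least $1-C\tau$. If $R_0\le R\le\tau^{-1/(4s)}$ and $\tau$ is small, then $\sqrt\tau\le\rho_0R^{-s}$. So $f_T$ is $R$-regular on this event by Lemma 4.4. For larger $R$, we use Lemma 5.3 with $M=\|\phi\|_{-s}+1$. Lemma 4.3 and the invariance of $\mathcal B_J$ now give
$$\mathbb P(f+wq_T\in\mathcal B_J)=\mathbb P(f_T\in\mathcal B_J)\le C\tau+\sum_{R\in\mathbb N,\ R\ge\tau^{-1/(4s)}}e^{-cR}\tag{5.8}$$
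for small $\tau$ and all sufficiently large $T$ in the sequence.

It remains to remove the shift $wq_T$. By (5.1),
$$|\hat q_T(\omega)|/a(\omega)\le C\tau^{-1}\big(b(\omega-T)+b(-\omega-T)\big),\qquad b(\nu):=(1+|\nu|)^s|\hat p(\nu)|,$$
and $b\in L^2$. For fixed $\tau$, the functions $h_{q_T}$ are therefore bounded in $L^2$ and tend weakly to zero. The densities $\mathcal E(h_{q_T})$ are then bounded in $L^2(\mathbb P)$, and
$$\mathbb E[\mathcal E(h_{q_T})\mathcal E(h)]\to1=\mathbb E\,\mathcal E(h)$$
for every real $h\in L^2$. So they converge weakly to $1$.

By (5.3), the left-hand side of (5.8) converges to $\mathbb P(f\in\mathcal B_J)$. Letting $\tau\to0$ completes the proof. ∎

**Remark 5.5.** For the Ornstein–Uhlenbeck process with covariance $e^{-|t|}$, we have $a(\omega)^2=1/(\pi(1+\omega^2))$. If $m$ and $w$ have bounded variation on $\mathbb R$, then
$$\mathbb E|F|^2=|\hat m|^2+a^2*|\hat w|^2\le Ca^2\quad\text{on }\mathbb R,$$
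and (5.7) holds with $s=2$. In particular, an Ornstein–Uhlenbeck path restricted to two or more disjoint compact intervals is almost surely identifiable.

### 5.3. Uniqueness for almost every signal

To treat all $m\in L^2(K)$ with a single random perturbation, we choose the spectral density at random as well.

**Theorem 5.6.** *Let $K$ be a support set that is not an interval. Then the identifiable signals with support $K$ form a prevalent and residual subset of $L^2(K)$. The same holds in $C(K)$ and in the subspaces of real-valued functions of both spaces.*

*Consequently, for an arbitrary support set $K$, the following statements are equivalent.*

*(a) $K$ is not an interval.*

*(b) The signals that are determined within $L^2(K)$ by their Fourier intensity, up to trivial ambiguities, form a prevalent subset of $L^2(K)$.*

*(c) These signals form a residual subset of $L^2(K)$.*

*Proof.* For $j\ge1$, let $Y_j,Y_j'$ be Ornstein–Uhlenbeck processes with covariance $e^{-|t|}$, and let $T_j$ be uniformly distributed on $[4^j,2\cdot4^j]$. Take all of them independent, and put
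$$X(t):=\sum_{j\ge1}X_j(t),\qquad X_j(t):=2^{-j}\big(Y_j(t)\cos T_jt+Y_j'(t)\sin T_jt\big).$$
The series converges almost surely uniformly on $K$. So $X$ is a real continuous function there.

Conditionally on $(T_j)$, the process $X$ is stationary and Gaussian with
$$a(\omega)^2=\frac1{2\pi}\sum_{j\ge1}4^{-j}\Big(\frac1{1+(\omega-T_j)^2}+\frac1{1+(\omega+T_j)^2}\Big).$$
This function satisfies (5.1) with $s=2$, and $a(T_j)^2\ge4^{-j}/(2\pi)$.

Fix $m\in L^2(K)$, and let $f:=m+1_KX$. For every $u\in L^2$, Fubini's theorem gives
$$\int_{\mathbb R}\|e^{-iT\cdot}u\|_{-2}^2\,dT=C\|u\|_2^2.$$
The signal $f-1_KX_j$ is independent of $T_j$, and the density of $T_j$ is at most $4^{-j}$. Hence
$$\mathbb E\|e^{-iT_j\cdot}f\|_{-2}^2\le C4^{-j}\,\mathbb E\|f-1_KX_j\|_2^2+C\,\mathbb E\|1_KX_j\|_2^2\le C'4^{-j}.$$
Apply Fatou's lemma to $4^j$ times the conditional expectations given the sequence of frequencies. It shows that (5.7) holds for almost every such sequence.

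Let $\mathcal B$ be the union of all $\mathcal B_J$ and of the set of signals in $L^2(K)$ whose support is smaller than $K$. The latter set is a countable union of closed subspaces. By Lemma 2.3, $\mathcal B$ is a countable union of closed sets in $L^2(K)$, and hence also in the other three spaces. Theorem 5.4 gives
$$\mathbb P(m+1_KX\in\mathcal B)=0\qquad\text{for every }m\in L^2(K).$$
Since $1_KX$ takes values in each of the four spaces, the complement of $\mathcal B$ is prevalent in each of them. It is then a dense $G_\delta$ set, and it consists of identifiable signals with support $K$.

If $f$ has support $K$, then the support of any ambiguity in $L^2(K)$ has the same convex hull as $K$ and is therefore disconnected. Thus (a) implies (b) and (c). Both converses follow from Proposition 2.2(i). ∎

**Corollary 5.7.** *Let $I_1$ and $I_2$ be disjoint compact intervals of positive length. For a prevalent and residual set of pairs $(f,h)\in L^2(I_1)\times L^2(I_2)$, the single measurement*
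$$|\hat f+\hat h|$$
*determines $f$ and $h$ among all pairs of non-zero signals with disjoint supports, up to their order and a common trivial ambiguity.*

*Proof.* Apply Theorem 5.6 to $K=I_1\cup I_2$. The sum of a competing pair has disconnected support, so it is a trivial ambiguity of $f+h$. Its support then has exactly two components, which determine the two summands. ∎

**Remark 5.8.** For three measurements, the absence of common zeros suffices for uniqueness [Bei16]. For one measurement, it does not. Let $A$ and $B$ be the transforms of the indicator functions of two short intervals of incommensurable lengths, centred at $-1$ and $1$. Then $A$ and $B$ have no common zero, so the signal with transform $A^2-B^2$ consists of two coprime parts near $\pm2$. The signal with transform $(A+B)(A-B)^*$ has the same intensity and consists of three non-zero parts near $-2$, $0$, and $2$. By Proposition 2.2(ii), the exceptional set in Theorem 5.6 is moreover always dense.

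**Remark 5.9.** The positive functions form an open subset of the real space $C(K)$. Theorem 5.6 therefore also covers almost every positive continuous signal on $K$.

Roughness is not needed for Baire genericity either. Let $K$ be a disconnected finite union of intervals, and let $m,w\in C^\infty(\mathbb R)$ be as in (5.2). For $a(\omega)=(1+\omega^2)^{-s/2}$, condition (5.7) follows as in Remark 5.5, and $X\in C^{s-2}$. Almost surely, the signals $m+wX/n$ avoid each closed set $\mathcal B_{J,k}$, and they converge to $m$ in $C^{s-2}$. Mollifying $X$ and letting $s$ grow, we see that $\mathcal B_{J,k}$ is nowhere dense in the Fréchet space of smooth functions supported in $K$. Hence the identifiable signals are residual in this space too.

**Remark 5.10.** For the signals in Theorem 5.6, every non-trivial ambiguity has a whole interval of length $\operatorname{diam}K$ as its support. Up to trivial ambiguities, the original signal is thus the only compactly supported solution whose support has minimal measure. Our results concern uniqueness only. They provide neither a stability estimate nor an efficient reconstruction method.
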